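# The Price of Non-negative Weights in Clustered Observational Study Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Balancing weights are usually required to be non-negative. With independent units and a rich outcome model, this constraint costs nothing in large samples. We show that it has a first-order cost when treatment is assigned to clusters and unit-level covariates must be balanced, and that with Gaussian errors every estimator that is monotone in the outcomes pays it. For an arbitrary design, we prove that the largest ratio of the best non-negative variance to the best signed variance equals, up to a factor of $1.439\ldots$, the largest ratio between two effective sample sizes of a covariate subgroup. This factor is sharp. For Gaussian covariates in any dimension, we find the exact order of the cost as clusters grow. Under logistic selection there is a phase transition when the intra-class correlation of the covariates equals one half. Below it, the worst-case ratio tends to $1/(1-\rho)$, where $\rho$ is the intra-class correlation of the outcome. Above it, the ratio grows as an explicit power of the cluster size.

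## 1 Introduction

Many treatments in education and health care are given to whole schools or hospitals without randomization. An analyst of such a clustered observational study (COS) must adjust for differences between treated and control clusters. When individuals sort into clusters in response to treatment, the analyst must also adjust for differences between individuals (Ye et al., 2022). Ben-Michael, Page, and Keele (2023), hereafter BPK, do both with approximate balancing weights. Their weights minimize covariate imbalance plus a random-effects variance penalty, subject to an optional lower bound $L$. Setting $L=0$ rules out extrapolation.

With independent units, this choice is asymptotically harmless. Weights that balance a rich class of functions converge to the propensity odds, and the odds are already non-negative. In a COS, however, a negative weight has a second use. By offsetting a positive weight in the same cluster, it cancels part of the shared cluster effect. This can help even when every treated covariate value occurs among the controls. We therefore ask how much precision is lost by setting $L=0$, and which features of the design determine the loss.

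We call the ratio of the two limiting variances the *price* of non-negativity, and we give two main results about it. First, we characterize the worst-case price over propensity scores, for every distribution of control clusters. Up to a sharp factor of $1.439\ldots$, it is found by comparing two effective sample sizes for each covariate subgroup (Theorem 1). Second, we determine its order for large clusters with Gaussian covariates. Under logistic selection, it stays bounded if and only if every linear combination of the covariates varies more within clusters than between them (Theorem 2). Under arbitrary selection, it grows polynomially whenever the covariates are clustered at all (Theorem 3).

Section 2 describes the design. Section 3 defines and characterizes the price. Section 4 treats Gaussian covariates, and Section 5 concludes. Proofs are in the Supplement.

## 2 The COS Design

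### 2.1 Notation

We observe $m$ control clusters. Their covariates are independent copies of $\mathbf Z=(Z_1,\dots,Z_N)$, where $1\le N\le k$. Here $Z_i=(W,X_i)$ contains the cluster-level covariates $W$ and the unit-level covariates $X_i$. We call the law of $\mathbf Z$ the *design*. It may have any dependence within clusters.

A *subgroup* is a measurable set $S$ of covariate values. Let $N_S$ be the number of units of a cluster that fall in $S$, and let $\pi(S)=\mathbb E N_S$. For a function $f$, we write $f(\mathbf Z)=(f(Z_1),\dots,f(Z_N))$ and $Qf=\int f\,dQ$.

### 2.2 Estimand, Designs, and Assumptions

Let $Q$ be the covariate distribution of the treated units and $\hat Q$ its empirical version. We call $Q$ a *target* if it has a density $q=dQ/d\pi$ in $L^2(\pi)$. This density is proportional to the propensity odds, so varying the target amounts to varying the propensity score.

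Control outcomes follow the random-effects model of BPK, scaled to unit variance:
$$Y_{\ell i}=\mu(Z_{\ell i})+\delta_\ell+\varepsilon_{\ell i}.$$
Given all covariates, the error terms are independent and centered, with $\operatorname{Var}\delta_\ell=\rho$ and $\operatorname{Var}\varepsilon_{\ell i}=1-\rho$. The intra-class correlation (ICC) $\rho\in(0,1)$ is known. Weights $w$ on one cluster contribute the variance
$$v(w)=(1-\rho)\sum_i w_i^2+\rho\Big(\sum_i w_i\Big)^2.$$

The estimand is $\hat Q\mu$. Under the identification conditions in BPK, this is the sample version of the counterfactual mean for the treated. Their Cluster-Unit Design is the general case here, and their Cluster-Only Design is the case $Z_i=W$.

## 3 The Price of Non-negativity for the COS Design

For independent units, balancing weights estimate inverse propensity weights and are efficient (Hirshberg et al., 2019; Wang and Zubizarreta, 2020). Negative weights are accordingly viewed as a symptom of a small model or of poor overlap (Ben-Michael et al., 2021; Chattopadhyay and Zubizarreta, 2023). Arbour et al. (2025) study the resulting trade-off between imbalance and misspecification, with independent errors. Weighting methods for grouped data also use the constraint (Rubinstein et al., 2022; Ben-Michael et al., 2026).

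It is known that nonparametric regression with clustered errors gains precision by using cluster-mates with distant covariates (Wang, 2003; Lin et al., 2004). Young and Bühlmann (2025) show that the best way to use the correlation depends on the target distribution. To our knowledge, earlier work does not determine how much of this gain survives a sign constraint.

### 3.1 Defining the price

Consider the model class $\mathcal M=\{\alpha+\langle\theta,\psi(\cdot)\rangle:\alpha\in\mathbb R,\ \|\theta\|\le R\}$ for a feature map $\psi$. With the weights rescaled and no upper bound on them, the BPK problem is
$$
\min_\gamma\ R^2\Big\|\frac1m\sum_{\ell,i}\gamma_{\ell i}\psi(Z_{\ell i})-\hat Q\psi\Big\|^2+\frac1{m^2}\sum_\ell v(\gamma_\ell)
\quad\text{subject to}\quad \frac1m\sum_{\ell,i}\gamma_{\ell i}=1,\ \ \gamma_{\ell i}\ge L. \tag{1}
$$
The objective is the worst-case mean square error over $\mathcal M$ of $m^{-1}\sum\gamma_{\ell i}Y_{\ell i}$, conditional on the covariates.

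For the population version, a *rule* is a square-integrable weight vector $\gamma(\mathbf Z)\in\mathbb R^N$. It *balances* $Q$ if $\mathbb E[\gamma\cdot f(\mathbf Z)]=Qf$ for all $f\in L^2(\pi)$. The propensity rule $\gamma_i=q(Z_i)$ balances $Q$. So do many other rules, because a unit's weight may depend on its cluster-mates. Define
$$V(Q)=\min_{\gamma\text{ balances }Q}\mathbb E\,v(\gamma),\qquad V_+(Q)=\min_{\gamma\ge0\text{ balances }Q}\mathbb E\,v(\gamma).$$
Assumption 1 in the Supplement asks mainly that the features be rich and the propensity score positive.

**Proposition 1.** Under Assumption 1, as $m\to\infty$:

(a) $m$ times the value of (1) converges in probability to $V(Q)$ if $L=-\infty$, and to $V_+(Q)$ if $L=0$.

(b) Suppose the errors are Gaussian. Every function of the covariates and control outcomes that is non-decreasing in each outcome has worst-case conditional mean square error over $\mathcal M$ at least $\{V_+(Q)-o_p(1)\}/m$.

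The signed case is the familiar efficiency of generalized least squares, and serves only as our benchmark. Part (b) shows that nonlinear or outcome-dependent methods cannot beat $V_+$ while remaining monotone. The *price* and the *worst-case price* of a design are
$$\Pi(Q)=\frac{V_+(Q)}{V(Q)},\qquad \Pi^*=\sup_Q\Pi(Q).$$

### 3.2 Comparing effective sample sizes

For $x\in\mathbb R^n$, let
$$
h(x)=\min_c\Big\{\frac{c^2}{\rho}+\sum_i\frac{(x_i-c)^2}{1-\rho}\Big\},\qquad
h_+(x)=\min_c\Big\{\frac{c^2}{\rho}+\sum_i\frac{(x_i-c)_+^2}{1-\rho}\Big\}.
$$
Set $\mathcal I(f)=\mathbb E\,h(f(\mathbf Z))$ and $\mathcal I_+(f)=\mathbb E\,h_+(f(\mathbf Z))$. With Gaussian errors, $\mathcal I(f)$ is the Fisher information in one cluster for a shift of $\mu$ in direction $f$. Convex duality (Lemma 1) gives
$$V(Q)=\sup_f\frac{(Qf)^2}{\mathcal I(f)},\qquad V_+(Q)=\sup_{f\ge0}\frac{(Qf)^2}{\mathcal I_+(f)}, \tag{2}$$
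where $f$ ranges over non-zero elements of $L^2(\pi)$.

We attach two effective sample sizes per cluster to a subgroup $S$:
$$\operatorname{ess}(S)=\mathbb E\Big[\frac{N_S}{1+(N_S-1)\rho}\Big],\qquad \operatorname{cap}(S)=\min\{\mathcal I(g):g\ge1\text{ on }S\}.$$
The first divides the subgroup count by the design effect of Kish (1965), and it equals $\mathcal I_+(1_S)$. The second is a capacity in the sense of potential theory.

Among targets supported on $S$, the smallest value of $V_+$ is $1/\operatorname{ess}(S)$ and the smallest value of $V$ is $1/\operatorname{cap}(S)$. These differ because signed weights can use units outside $S$ to learn the cluster effects.

**Theorem 1.** Let $c_\star=1.439\ldots$ solve $\sqrt{c_\star}\tanh\sqrt{c_\star}=1$. For every design and every $\rho$,
$$\Lambda\le\Pi^*\le c_\star\Lambda,\qquad\text{where}\quad \Lambda=\sup_{\pi(S)>0}\frac{\operatorname{cap}(S)}{\operatorname{ess}(S)}.$$
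Neither universal constant can be improved.

Thus non-negativity can be expensive only if it is expensive for a single subgroup. The theorem also applies to the empirical distribution of the control clusters. It is then a finite-sample statement about weights that exactly balance a set of strata.

### 3.3 When is non-negativity free, and how much can it cost?

**Corollary 1.**

(a) In the Cluster-Only Design, $\Pi^*=1$.

(b) If $\Pi^*=1$, then for every subgroup $S$, the count $N_S$ is almost surely determined by the covariates of any unit in the cluster that lies outside $S$.

(c) Let $D=1+k\rho/(1-\rho)$. Then $\Pi^*\le(1+D)^2/(4D)$. For even $k$, this bound is the supremum over designs.

Part (b) fails whenever the mix of cluster-mates is random given a unit's covariates. A price above one, for some target, is therefore the usual situation in the Cluster-Unit Design.

The constant in (c) is the classical bound on the inefficiency of ordinary least squares (Bloomfield and Watson, 1975; Scott and Holt, 1982). The new point is that the *best* non-negative weights can lose this much. This happens when the target is a rare stratum that fills half of each cluster in which it appears.

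In the Catholic school study of BPK, where $\rho=0.036$ and control schools have at most 61 students, the bound is $1.40$. With $\rho=0.17$, the average ICC they quote for education, and $k=100$, it is $5.88$.

## 4 Large Clusters with Gaussian Covariates

We next show that large prices also arise in the standard multilevel model. Let every cluster have $k$ units, with
$$Z_i=X_i=U+E_i\in\mathbb R^d,\qquad U\sim N(0,B),\quad E_i\sim N(0,I-B),$$
all independent. The covariates are thus standardized to have law $P=N(0,I)$.

Let $\lambda\in(0,1)$ be the largest eigenvalue of $B$. This is the largest ICC of any linear combination of the covariates. Below, $k\to\infty$, and $\asymp$ means equality up to constant factors. All constants and rates of convergence depend only on $\rho$ and $\lambda$, and in particular not on $d$.

### 4.1 Logistic selection

A logistic propensity score with slope $\beta$ corresponds to the target $Q_\beta=N(\beta,I)$. Let $\Pi^{\rm logit}=\sup_\beta\Pi(Q_\beta)$.

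**Theorem 2.**

(a) If $\lambda<1/2$, then $\Pi^{\rm logit}\to1/(1-\rho)$.

(b) If $\lambda=1/2$, then $\Pi^{\rm logit}\asymp\log k/(\log\log k)^2$.

(c) If $\lambda>1/2$, then
$$\Pi^{\rm logit}\asymp k^{\zeta}(\log k)^{(1-\zeta)/4},\qquad \zeta=\frac{1-\sqrt{2-2\lambda}}{1+\sqrt{2-2\lambda}}.$$

Informally, the threshold compares two ranges of $b=\|\beta\|$. Signed weights can give every cluster the same total weight, and their variance is of order $1+e^{b^2}/k$. This stays bounded while $b^2\le\log k$. Non-negative weights can equalize the totals by tilting within each cluster. That works only while a typical cluster contains the units that the tilt favors, which in the worst direction means $b^2<2(1-\lambda)\log k$. The latter is the freezing point of the random energy model (Derrida, 1981). The second range covers the first exactly when $\lambda<1/2$.

The large prices require limited overlap. The orders in (b) and (c) are attained at $b=\sqrt{\log k}$, which is about 2 for clusters of size 50. For fixed $\beta$, the price tends to one.

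### 4.2 Arbitrary selection

Without the logistic restriction, there is no bounded phase.

**Theorem 3.** For every $\lambda\in(0,1)$,
$$\Pi^*\asymp k^{\xi}(\log k)^{(1-\xi)/2},\qquad \xi=\frac{1-\sqrt{1-\lambda}}{1+\sqrt{1-\lambda}}.$$

Up to constants, the worst subgroup is a half-space that contains one unit per cluster on average. Its members are concentrated in a small share of the clusters, which makes $\operatorname{ess}$ small while $\operatorname{cap}$ remains of order one.

### 4.3 Adding cluster-level covariates

Suppose instead that $Z_i=(W,X_i)$ and $X_i=\Gamma(W)+U+E_i$, with $W$ independent of $U$ and the $E_i$. Theorems 2 and 3 hold unchanged, and the log odds in Theorem 2 may contain an arbitrary additive function of $W$. The relevant $\lambda$ is therefore the clustering in $X$ that remains after conditioning on $W$.

## 5 Conclusion

In a COS with unit-level adjustment, forbidding negative weights can increase the asymptotic variance even under full overlap. We characterized the worst-case increase through subgroup effective sample sizes and found its order for Gaussian covariates. Since (1) is convex for either choice of $L$, an analyst can estimate the price for a given study by solving it twice. Once the hyperparameters are fixed, this uses no outcomes.

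Our results take the random-effects model as correct, and they let the number of clusters grow before the cluster size. Two extensions remain open. One is to allow cluster effects that depend on cluster composition in ways that $W$ does not capture. The other is to find how much precision is recovered by a small allowance for negative weight, such as the soft constraint of Arbour et al. (2025).

---

# Supplement

## A Proofs and derivations

**Assumption 1** (used only in Proposition 1).

1. The map $\psi$ is bounded and measurable, with values in a separable Hilbert space, and $R>0$ is fixed.
2. The functions $\alpha+\langle\theta,\psi\rangle$, with $\alpha$ and $\theta$ unrestricted, are dense in $L^2(\pi)$.
3. The density $q$ is positive $\pi$-almost everywhere.
4. The treated clusters are i.i.d. and of bounded size, and their number is at least a fixed positive multiple of $m$.

### A.1 Duality

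We extend $V$ and $V_+$ to all positive measures with a density in $L^2(\pi)$. Both are homogeneous of degree two.

**Lemma 1.** We have $V(Q)=\sup_f\{2Qf-\mathcal I(f)\}$ and $V_+(Q)=\sup_f\{2Qf-\mathcal I_+(f)\}$, and (2) holds.

*Proof.* For any $c$,
$$2w\cdot x-v(w)=\Big\{2c\sum_i w_i-\rho\Big(\sum_i w_i\Big)^2\Big\}+\sum_i\{2w_i(x_i-c)-(1-\rho)w_i^2\}.$$
Maximizing each bracket separately bounds this by $h(x)$, and by $h_+(x)$ if $w\ge0$. At the minimizing $c$, the first-order condition shows that equality holds for $w_i=(x_i-c)/(1-\rho)$ and $w_i=(x_i-c)_+/(1-\rho)$, respectively. Thus
$$h(x)=\max_w\{2w\cdot x-v(w)\},\qquad h_+(x)=\max_{w\ge0}\{2w\cdot x-v(w)\}. \tag{3}$$
The minimizing $c$ for $h_+$ is non-negative, so $h_+(x)=h_+(x_+)$. The two representations give
$$\frac{\|x\|^2}{k}\le h(x)\le\frac{\|x\|^2}{1-\rho},\qquad \max_i(x_i)_+^2\le h_+(x)\le\frac1\rho\max_i(x_i)_+^2. \tag{4}$$
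By (3), $\sqrt{h_+}$ is sublinear. Hence $\mathcal I_+$ is continuous on $L^2(\pi)$, and $\sqrt{\mathcal I}$ is an equivalent Hilbert norm there.

The map from a rule to the density that it balances is bounded and linear. By weak compactness, the minima defining $V$ and $V_+$ are attained. Both are convex and lower semicontinuous in $q\in L^2(\pi)$, with the value $+\infty$ when no rule is feasible. By (3),
$$\sup_q\Big\{2\int qf\,d\pi-V_+(q\pi)\Big\}=\sup_{\gamma\ge0}\mathbb E\{2\gamma\cdot f(\mathbf Z)-v(\gamma)\}=\mathcal I_+(f),$$
and likewise for $V$. The Fenchel–Moreau theorem gives the first two formulas. Replacing $f$ by $f_+$ in the second, and optimizing over the scale of $f$, gives (2). ∎

Since $V$ is continuous and $V_+$ is lower semicontinuous, restricting to targets with $q>0$ does not change $\Pi^*$.

### A.2 Proof of Proposition 1

*Lower bounds.* We use a one-sided form of the Cramér–Rao argument of Hodges and Lehmann (1951). Fix $f=\alpha+\langle\theta,\psi\rangle$ with $Qf>0$, and $t_0>0$ with $t_0\|\theta\|\le R$. Condition on the covariates. Under $\mu=tf$ with $|t|\le t_0$, the control outcomes have law $N(t\mathbf f,\Sigma)$, where $\mathbf f$ stacks the values of $f$.

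Let $\hat\mu$ be monotone with worst-case mean square error $r^2<\infty$. Its mean under $N(y,\Sigma)$ is smooth and coordinatewise non-decreasing in $y$. The gradient at $t\mathbf f$ is therefore
$$u_t=\Sigma^{-1}\operatorname{Cov}_t(Y,\hat\mu)\ge0,$$
and $u_t^\top\Sigma u_t\le\operatorname{Var}_t\hat\mu\le r^2$. Put $H=\sum_\ell h_+(f(\mathbf Z_\ell))$. Applying (3) to positive multiples of $u_t$ gives
$$\frac{d}{dt}\mathbb E_t\hat\mu=u_t\cdot\mathbf f\le r\sqrt H.$$
The bias at $\pm t_0$ is at most $r$ in absolute value. Integrating over $[-t_0,t_0]$ yields $r(\sqrt H+1/t_0)\ge\hat Qf$.

Since $H/m\to\mathcal I_+(f)$, we obtain $mr^2\ge(Qf)^2/\mathcal I_+(f)-o_p(1)$. Denseness and (2) prove (b). The same argument with $h$ in place of $h_+$ gives the bound $V(Q)$ for all estimators. The risk of a linear estimator depends only on the first two moments, so both lower bounds in (a) follow.

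*Upper bounds.* Let $\gamma^*$ attain $V$ or $V_+$. For $\eta\in(0,1)$, put $\gamma^\eta=(1-\eta)\gamma^*+\eta q(\mathbf Z)$. With $\Psi=(1,\psi)$, define
$$T=Q[\Psi\otimes\Psi],\qquad \Delta=\sqrt m\Big(\frac1m\sum_{\ell,i}\gamma^\eta_{\ell i}\Psi(Z_{\ell i})-\hat Q\Psi\Big).$$
The Hilbert-space central limit theorem shows that $\Delta$ is tight. Because $q>0$, we have $\Psi\in(\ker T)^\perp$ $\pi$-almost everywhere. So $\Delta$ also lies in this subspace.

For fixed $\epsilon>0$, set
$$\gamma'_{\ell i}=\gamma^\eta_{\ell i}-m^{-1/2}q(Z_{\ell i})\big\langle(T+\epsilon)^{-1}\Delta,\Psi(Z_{\ell i})\big\rangle.$$
Then $m^{-1}\sum_\ell v(\gamma'_\ell)\to\mathbb E\,v(\gamma^\eta)$ in probability. If $\gamma^*\ge0$, then $\gamma'\ge0$ with probability tending to one, since $\gamma^\eta\ge\eta q(\mathbf Z)$ and $\Psi$ is bounded.

By the law of large numbers, $\sqrt m$ times the imbalance of $\gamma'$ in $\Psi$ is $\epsilon(T+\epsilon)^{-1}\Delta+o_p(1)$. As $\epsilon\to0$, the contractions $\epsilon(T+\epsilon)^{-1}$ tend to zero uniformly on compact subsets of $(\ker T)^\perp$. Letting $\epsilon\to0$ slowly enough therefore makes the imbalance $o_p(m^{-1/2})$ and keeps the two preceding properties.

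Dividing the weights by $m^{-1}\sum\gamma'_{\ell i}=1+o_p(m^{-1/2})$ enforces the sum constraint. Finally, let $\eta\to0$. ∎

### A.3 Proof of Theorem 1

Let $\kappa(j)=j/\{1+(j-1)\rho\}$ and $\nu_j=\kappa(j)-\kappa(j-1)$. The $\nu_j$ are positive and decreasing. The upper bound follows the pattern of Maz'ya's capacitary inequalities (Maz'ya, 2011), together with the following sharp inequality for a single cluster.

**Lemma 2.** For $x\in[0,\infty)^n$, we have $\sum_j\nu_jx_j^2\le c_\star h_+(x)$. No smaller constant works for all $n$, $\rho$, and $x$.

*Proof.* With $\epsilon=\rho/(1-\rho)$, we have $\rho\nu_j=\int_{(j-1)\epsilon}^{j\epsilon}(1+t)^{-2}dt$. Let $c\ge0$ attain $h_+(x)$. Let $u(t)=(x_j-c)_+$ on $((j-1)\epsilon,j\epsilon]$, and $u(t)=0$ for $t>n\epsilon$. Then
$$\rho\sum_j\nu_jx_j^2\le\int_0^\infty\frac{(c+u)^2}{(1+t)^2}dt,\qquad \rho h_+(x)=c^2+\int_0^\infty u^2dt.$$
For $A>1$, we have $(c+u)^2\le Au^2+Ac^2/(A-1)$, with equality when $u=c/(A-1)$. Taking $A=c_\star(1+t)^2$ bounds the first integral by
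$$c_\star\int_0^\infty u^2dt+c_\star c^2\int_0^\infty\frac{dt}{c_\star(1+t)^2-1}.$$
The last integral equals $c_\star^{-1/2}\operatorname{artanh}(c_\star^{-1/2})=1$. This proves the inequality.

For sharpness, let $u_0(t)=1/\{c_\star(1+t)^2-1\}$ and $x_j=1+u_0(j\epsilon)$. Choosing $c=1$ gives $\rho h_+(x)\le1+\int u_0^2$. As $\epsilon\to0$ and $n\epsilon\to\infty$, the sum $\rho\sum\nu_jx_j^2$ tends to $\int(1+u_0)^2(1+t)^{-2}dt=c_\star(1+\int u_0^2)$. ∎

*Upper bound.* Let $f\ge0$ be simple. Write $f^2=\sum_jt_j1_{S_j}$ with $t_j>0$ and nested sets $S_j$. Let $g_j$ attain $\operatorname{cap}(S_j)$, and put $g=(\sum_jt_jg_j^2)^{1/2}$. Then $g\ge f$.

In a given cluster, let $c_j$ attain $h(g_j(\mathbf Z))$, and put $c=(\sum_jt_jc_j^2)^{1/2}$. The reverse triangle inequality gives
$$(g(Z_i)-c)^2\le\sum_jt_j(g_j(Z_i)-c_j)^2.$$
Hence $h(g(\mathbf Z))\le\sum_jt_jh(g_j(\mathbf Z))$. Writing $f_{(1)}\ge f_{(2)}\ge\cdots$ for the entries of $f(\mathbf Z)$, we get
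$$\mathcal I(g)\le\sum_jt_j\operatorname{cap}(S_j)\le\Lambda\,\mathbb E\sum_jt_j\kappa(N_{S_j})=\Lambda\,\mathbb E\sum_i\nu_if_{(i)}^2\le c_\star\Lambda\,\mathcal I_+(f).$$
For every target, $(Qf)^2\le(Qg)^2\le V(Q)\mathcal I(g)\le c_\star\Lambda V(Q)\mathcal I_+(f)$. Simple functions are dense, so (2) gives $V_+(Q)\le c_\star\Lambda V(Q)$.

*Lower bound.* Fix $S$ with $\pi(S)>0$, and let $g$ attain $\operatorname{cap}(S)$. Represent the bilinear form of $\mathcal I$ as $\mathcal I(g,f)=\int q_0f\,d\pi$ with $q_0\in L^2(\pi)$. Optimality gives $\int q_0(g'-g)\,d\pi\ge0$ whenever $g'\ge1$ on $S$. It follows that $q_0\ge0$ and that $q_0=0$ off $S$. Taking $g'=1$, and using $g\ge1$ on $S$, gives $\int q_0\,d\pi=\int q_0g\,d\pi=\operatorname{cap}(S)$.

Thus $Q=q_0\pi/\operatorname{cap}(S)$ is a target supported on $S$. By (2) and Cauchy–Schwarz, $V(Q)=1/\operatorname{cap}(S)$. Taking $f=1_S$ in (2) gives $V_+(Q)\ge1/\operatorname{ess}(S)$. Hence $\Pi^*\ge\Lambda$.

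The test functions $g$ and $1_S$ show that $V\ge1/\operatorname{cap}(S)$ and $V_+\ge1/\operatorname{ess}(S)$ for every target supported on $S$. The second bound is attained by spreading total weight $\kappa(N_S)/\operatorname{ess}(S)$ equally over the units in $S$. This justifies the interpretation in Section 3.2 and shows that $\Lambda\ge1$.

*Sharpness.* The lower bound is attained in the Cluster-Only Design, by Corollary 1(a). For the upper bound, fix $\rho$, $n$, and $x\in(0,\infty)^n$, and put $\sigma=\sum_j\nu_jx_j^2$. Let $z$ be a vector of $n'$ ones and $n'$ zeros, so that $h(z)\ge n'/2$. Take strata $0,1,\dots,n$ and the following cluster types:

- one unit from each of the strata $1,\dots,n$, with frequency $1$;
- for each $j\ge1$, $n'$ units from stratum $j$ and $n'$ from stratum $0$, with frequency $H\nu_j/h(z)$;
- a single unit from stratum $0$, with frequency $H'$.

We need not normalize the frequencies or the target, since doing so changes neither $\Pi$ nor $\Lambda$.

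If $0\in S$, then $\operatorname{cap}(S)/\operatorname{ess}(S)\le\mathcal I(1)/H'\to1$ as $H'\to\infty$. For any other non-empty $S$, we have $\operatorname{ess}(S)\ge\kappa(|S|)\ge1$ and
$$\operatorname{cap}(S)\le\mathcal I(1_S)\le\frac n{1-\rho}+H\sum_{j\in S}\nu_j\le\frac n{1-\rho}+H\kappa(|S|).$$
So $\Lambda\le H+n/(1-\rho)$ for large $H'$.

Now let $Q\{j\}=\nu_jx_j$ and $Q\{0\}=0$. Let $w$ attain $h(z)$ in (3), so that $w\cdot z=v(w)=h(z)$. Give clusters of type $j$ the weights $x_jw/H$. This balances the strata $j\ge1$ with variance $\sigma/H$. The singletons cancel the weight left on stratum $0$ at cost $O(1/H')$. Hence $V(Q)\le\sigma/H+O(1/H')$.

On the other hand, (2) and (4), with $f(j)=x_j$ and $f(0)=0$, give
$$V_+(Q)\ge\frac{\sigma^2}{h_+(x)+H\sigma/\{\rho h(z)\}}.$$
Let $H'$, then $n'$, then $H$ tend to infinity. The resulting lower bound on $\Pi^*/\Lambda$ tends to $\sigma/h_+(x)$. By Lemma 2, this can be arbitrarily close to $c_\star$. ∎

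### A.4 Proof of Corollary 1

(a) Here $f(\mathbf Z)$ is a constant vector, so $\mathcal I(f)=\mathcal I_+(|f|)$. The two suprema in (2) therefore agree.

(b) Theorem 1 gives $\operatorname{cap}(S)=\operatorname{ess}(S)$. Within a cluster, minimize $h(y)$ subject to $y_i\ge1$ for the units in $S$. The minimum is $\kappa(N_S)$, and the unique minimizer equals $\rho\kappa(N_S)$ on the other units. The function $g$ attaining $\operatorname{cap}(S)$ must thus satisfy $g(Z_i)=\rho\kappa(N_S)$ almost surely whenever $Z_i\notin S$. The claim follows because $\kappa$ is strictly increasing.

(c) Each cluster's covariance matrix has its spectrum in $[1-\rho,(1-\rho)D]$. The Kantorovich inequality, applied to the rule $q(\mathbf Z)$, gives
$$\mathbb E\,v(q(\mathbf Z))\cdot\mathcal I(q)\le\frac{(1+D)^2}{4D}(Qq)^2.$$
The bound follows from $V_+\le\mathbb E\,v(q(\mathbf Z))$ and $V\ge(Qq)^2/\mathcal I(q)$.

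For sharpness, take two strata and clusters of size $k$. A fraction $\epsilon$ of the clusters have $k/2$ units in stratum $S$, and the rest have none. As $\epsilon\to0$, the function attaining $\operatorname{cap}(S)$ tends to $1_S$. Therefore
$$\frac{\operatorname{cap}(S)}{\epsilon}\to\frac{k(1+D)}{4(1-\rho)D},\qquad \frac{\operatorname{ess}(S)}{\epsilon}=\frac{k}{(1-\rho)(1+D)}.$$
Their ratio tends to $(1+D)^2/(4D)$. ∎

### A.5 Gaussian preliminaries

From here on, $c$ and $C$ are positive constants depending only on $\rho$ and $\lambda$, and $k$ is large. The variables $G_0,G_1,\dots$ are independent standard normals, with density $\phi$ and upper tail $\bar\Phi$. We write $\phi_b(x)=\phi(x-b)$, $b=\|\beta\|$, and $\chi_b=e^{b^2}/k$.

**Lemma 3.** For a target with $r=dQ/dP$, we have $V(Q)\asymp1+Pr^2/k$. Moreover,
$$\rho+(1-\rho)\chi_b\le V(Q_\beta)\le\rho+\frac{1-\rho}{k-1}\Big(e^{b^2}+\frac{e^{\lambda b^2}}{1-\lambda}\Big),\qquad V_+(Q_\beta)\ge\chi_b.$$

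*Proof.* Balance for $f=1$ and $f=r$, with Cauchy–Schwarz, gives $\mathbb E(\sum\gamma_i)^2\ge1$ and $\mathbb E\sum\gamma_i^2\ge Pr^2/k$. For $Q_\beta$ we have $Pr^2=e^{b^2}$. Since $v(w)\ge\sum w_i^2$ when $w\ge0$, all the lower bounds follow.

The operator $Kf(x)=\mathbb E[f(X_2)\mid X_1=x]$ is diagonal in the Hermite basis along the eigenvectors of $B$. On mean-zero functions its spectrum lies in $[0,\lambda]$. Let $f=(I-K)^{-1}(r-1)$, let $\bar f$ be its cluster average, and set
$$\gamma_i=\frac1k+\frac{f(X_i)-\bar f}{k-1}.$$
Then $\sum\gamma_i=1$ and $\mathbb E[\gamma_i\mid X_i]=r(X_i)/k$, so this rule balances $Q$. Its variance is
$$\rho+(1-\rho)\Big\{\frac1k+\frac1{k-1}\sum_{j\ge0}\langle r-1,K^j(r-1)\rangle_P\Big\}.$$
The term $j=0$ is $Pr^2-1$. The other terms sum to at most $\langle r,Kr\rangle_P/(1-\lambda)$. Finally, $\langle r,Kr\rangle_P\le Pr^2$, and for $Q_\beta$ it equals $e^{\beta^\top B\beta}\le e^{\lambda b^2}$. ∎

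The next lemma removes the dimension. Let
$$M=\max_{1\le i\le k}\big(\sqrt\lambda\,G_0+\sqrt{1-\lambda}\,G_i\big),$$
and let $\mathbf e$ be a unit top eigenvector of $B$. Then $\max_i\mathbf e\cdot X_i$ has the law of $M$. For $f\ge0$, let $f^*$ be the non-decreasing function on $\mathbb R$ for which $f^*(G_0)$ has the law of $f(X_1)$.

**Lemma 4.** For $f\ge0$, we have $\mathcal I_+(f)\ge\mathbb Ef^*(M)^2$ and $Q_\beta f\le\int f^*\phi_b$. If $f(x)=f^*(\mathbf e\cdot x)$, then also $\mathcal I_+(f)\le\mathbb Ef^*(M)^2/\rho$.

*Proof.* We use Theorem 1.2 of Isaksson and Mossel (2012), which extends Borell (1985). It states that for jointly normal $N(0,I)$ vectors with $\operatorname{Cov}(X_i,X_j)=\lambda I$ for $i\ne j$, the probability that all lie in a set $S$ is at most the probability that all lie in a half-space of the same Gaussian measure.

To apply it, split each $E_i$ into independent $N(0,\lambda I-B)$ and $N(0,(1-\lambda)I)$ parts. By Jensen's inequality for $t\mapsto t^k$, making the first part common to all units can only increase the probability that all lie in $S$. The cross-covariance is then $\lambda I$.

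Taking $S=\{f\le t\}$ shows that $\max_if(X_i)$ stochastically dominates $f^*(M)$. Both bounds on $\mathcal I_+$ now follow from (4). The bound on $Q_\beta f$ is the Hardy–Littlewood rearrangement inequality. ∎

Define $a$ by $\bar\Phi(a)=1/k$, so that $a^2\sim2\log k$ and $ke^{-a^2/2}\asymp a$. Put
$$x_0=a\sqrt{1-\lambda},\qquad x_1=\frac{a}{\sqrt{1-\lambda}},\qquad \omega=\sqrt{\frac{1-\lambda}{\lambda}},\qquad y(x)=\omega(x_1-x).$$
Direct expansion gives
$$x^2+y(x)^2=a^2+\frac{(x-x_0)^2}{\lambda},\qquad x-\omega y(x)=\frac{x-x_0}{\lambda}. \tag{5}$$

**Lemma 5.** The density of $M$ is $g(x)=k\phi(x)p(x)$, with $p$ increasing. For fixed $\eta>0$:

(i) $\Pr(M\ge x_0)\ge c$, $p(x_1)\ge c$, and $p(x_1+\eta a)\to1$.

(ii) Uniformly on $[x_0,x_1]$,
$$g(x)\asymp\frac{a}{1+y(x)}\exp\Big\{-\frac{(x-x_0)^2}{2\lambda}\Big\}.$$

(iii) Uniformly on $[x_0+\eta a,x_1]$, $\Pr(M>x)\asymp g(x)/a$, with constants that may depend on $\eta$.

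*Proof.* Here $p(x)$ is the probability that the first of the $k$ variables is the largest, given that it equals $x$. Under this conditioning, $\sqrt\lambda\,G_0\sim N(\lambda x,\lambda(1-\lambda))$. With $M'=\max_{2\le i\le k}G_i$, this gives
$$p(x)=\mathbb E\,\bar\Phi\Big(y(x)-\frac{a-M'}{\sqrt\lambda}\Big).$$
Thus $p$ is increasing. Also $p(x)\ge e^{-1}\bar\Phi(y(x))$, because $\Pr(M'\le a)\ge e^{-1}$. Part (i) follows, using $M'-a\to0$ in probability and $\Pr(G_0\ge0,\ \max_{i\ge1} G_i\ge a)\ge(1-e^{-1})/2$.

For the reverse bound on $p$, the normal hazard rate is increasing and at most $1+y$ at $y\ge0$. Hence
$$\bar\Phi(y-t)\le\bar\Phi(y)e^{(1+y)t}\qquad(y,t\ge0). \tag{6}$$
Since $\bar\Phi(x)e^{x^2/2}$ is decreasing, $k\bar\Phi(a-t)\ge e^{at/2}$ for $0\le t\le a$. On this range, $\Pr(M'\le a-t)\le\exp(-e^{at/2}/2)$. Each exponential moment of $a(a-M')_+1\{M'\ge0\}$ is therefore bounded in $k$.

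On $[x_0,x_1]$ we have $0\le y\le a$, and $\Pr(M'<0)=2^{1-k}\le\bar\Phi(y)$. So (6) gives $p(x)\le C\bar\Phi(y(x))$ there. The same bound is trivial for $x>x_1$. Part (ii) follows from $\bar\Phi(y)\asymp\phi(y)/(1+y)$ and (5).

For (iii), equations (5) and (6) give, for $t\ge0$,
$$g(x+t)\le Cg(x)\exp\{-t[(x-x_0)/\lambda-\omega]\}.$$
Also $g(x+t)\ge cg(x)$ for $0\le t\le1/a$, since $p$ is increasing. Integrate both bounds over $t$. ∎

### A.6 Proof of Theorem 2

Let $b_0=\sqrt{\log k}$. Then $\chi_{b_0}=1$ and $b_0^2=a^2/2+\log a+O(1)$. With $s=\sqrt{2-2\lambda}$, we have $x_0/b_0\to s$ and $x_1/b_0\to2/s$.

Using the identity $\phi_b^2=e^{b^2}\phi\,\phi_{2b}$, define
$$J(b)=\int_{x_0}^\infty\frac{\phi_b^2}{g}=\chi_b\int_{x_0}^\infty\frac{\phi_{2b}}{p}.$$
Also define
$$\Theta(x)=\frac{(x-x_0)^2}{2\lambda}-(x-b_0)^2,\qquad J_0=\int_{x_0}^{x_1}\frac{1+y(x)}{a}e^{\Theta(x)}dx.$$
By Lemma 5, $\int_{x_0}^{x_1}\phi_{b_0}^2/g\asymp J_0$ and $J(b_0)\le C(1+J_0)$.

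*Step 1: an upper bound.* Let $0\le Q'\le Q_\beta$ be a measure of mass $\epsilon$, and let $b'\ge b$. For $f\ge0$, Lemma 4 and the monotonicity of $(f^*-f^*(x_0))_+$ give
$$Q'f\le\epsilon f^*(x_0)+Q_\beta(f-f^*(x_0))_+\le\epsilon f^*(x_0)+\int_{x_0}^\infty f^*\phi_{b'}.$$
We have $f^*(x_0)^2\Pr(M\ge x_0)\le\int f^{*2}g\le\mathcal I_+(f)$. Cauchy–Schwarz and (2) then yield
$$\sqrt{V_+(Q')}\le C\epsilon+\sqrt{J(b')}. \tag{7}$$

The function $1/p(x\vee x_0)$ is non-increasing. So for $b'\ge b_0$,
$$\frac{J(b')}{\chi_{b'}}\le\int\frac{\phi_{2b_0}(x)}{p(x\vee x_0)}dx=J(b_0)+\frac{\bar\Phi(2b_0-x_0)}{p(x_0)}.$$
Since $2b_0\ge x_0$, the last term is at most $2\phi_{2b_0}(x_0)/p(x_0)=2\phi_{b_0}(x_0)^2/g(x_0)\le C$.

Applying (7) with $Q'=Q_\beta$ and $b'=b\vee b_0$ gives $V_+(Q_\beta)\le C(1+J_0)(1+\chi_b)$. By Lemma 3,
$$\Pi^{\rm logit}\le C(1+J_0). \tag{8}$$

*Step 2: a lower bound.* Take $\beta=b_0\mathbf e$, for which $V(Q_\beta)\asymp1$. Fix $\eta>0$, and let $[x',x'']\subset[x_0+\eta a,x_1]$ have length at least one. In (2), use $f(x)=F(\mathbf e\cdot x)$, where
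$$F(t)=1\{t\ge x'\}\exp\Big\{\frac{(t\wedge x''-x_0)^2}{4\lambda}\Big\}.$$
This function is non-decreasing, and $Q_\beta f\ge c\int_{x'}^{x''}e^{\Theta/2}$. By Lemmas 4 and 5, $\mathcal I_+(f)\le Ca(x''-x')/\{1+y(x'')\}$. Hence
$$\Pi^{\rm logit}\ge c\,(x''-x')\,\frac{1+y(x'')}{a}\min_{[x',x'']}e^{\Theta}. \tag{9}$$

*Step 3: the case $\lambda>1/2$.* Here $s<1$ and $\Theta$ is a strictly concave quadratic. Its maximizer is $x^*=(2\lambda b_0-x_0)/(2\lambda-1)$. We have $x^*/b_0\to(2+s)/(1+s)$, which lies strictly between $s$ and $2/s$. Thus (8), and (9) on $[x^*,x^*+1]$, give $\Pi^{\rm logit}\asymp e^{\Theta(x^*)}$.

Substituting $x_0=s\,[\,b_0-\{\log a+O(1)\}/(2b_0)\,]$ gives
$$\Theta(x^*)=\frac{(b_0-x_0)^2}{1-s^2}=\frac{1-s}{1+s}\log k+\frac{s}{1+s}\log a+O(1).$$
Since $a\asymp\sqrt{\log k}$, this proves (c).

*Step 4: the case $\lambda=1/2$.* Now $x_1=2x_0$ and $y(x)=x_1-x$. Put $\epsilon=b_0-x_0\asymp(\log a)/a$. Then $\Theta$ is linear with slope $2\epsilon$, and
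$$\Theta(x_1)=b_0^2-x_0^2-2\epsilon^2=\log a+O(1).$$
So $e^{\Theta}\asymp ae^{-2\epsilon y}$, and $J_0\le C\int_0^\infty(1+y)e^{-2\epsilon y}dy\le C\epsilon^{-2}$. Inequality (9) on $[x_1-2/\epsilon,\ x_1-1/\epsilon]$ gives the matching lower bound $c\epsilon^{-2}$. This proves (b).

*Step 5: the case $\lambda<1/2$.* Letting $b\to\infty$ at fixed $k$ in Lemma 3 gives $\Pi^{\rm logit}\ge(k-1)/\{k(1-\rho)\}$. By the same lemma, the upper bound in (a) follows once we show that
$$V_+(Q_\beta)\le\rho+\chi_b+o(1)(1+\chi_b)\qquad\text{uniformly in }\beta. \tag{10}$$

We first bound $J$. Since $s>1$, we can fix $\eta>0$ so that, with $x_2=x_1+\eta a$, we have $[x_0,x_2]\subset[b_0,2b_0-\eta a]$ for large $k$. The function $\Theta$ is convex. By (5), its endpoint values are
$$\Theta(x_0)=-(x_0-b_0)^2,\qquad \Theta(x_1)=b_0^2-\frac{a^2}2-\frac{(2b_0-x_1)^2}{2}.$$
Both are at most $-ca^2$, so $J_0\to0$. Also $\int_{x_1}^{x_2}\phi_{2b_0}/p\le C\bar\Phi(\eta a)\to0$. Together these give $\int_{x_0}^{x_2}\phi_{b_0}^2/g\to0$.

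On $[b_0,2b_0]$ we have $\phi_b^2\le(1\vee\chi_b)\phi_{b_0}^2$ for every $b\ge0$. Beyond $x_2$, we have $p\ge1-o(1)$. Consequently, uniformly in $b$,
$$J(b)\le\chi_b+o(1)(1+\chi_b). \tag{11}$$

Fix $s'\in(1,s)$. If $b\ge s'b_0$, then $\chi_b\to\infty$ uniformly, and (10) follows from (7) and (11).

If $b<s'b_0$, we tilt within clusters. Set
$$\tilde b^2=\beta^\top(I-B)^{-1}\beta,\qquad t_i=\exp\{\beta^\top(I-B)^{-1}E_i-\tilde b^2/2\}.$$
Then $\tilde b^2/2\le b^2/s^2\le(1-2\eta')\log k$ for a fixed $\eta'>0$. Under the change of measure with density $t_i$, we have $X_i\sim Q_\beta$ and $\log t_i\sim N(\tilde b^2/2,\tilde b^2)$. The weights
$$\gamma_i=k^{-1}t_i\,1\{t_i\le k^{1-\eta'}\}$$
therefore balance $Q_\beta-Q'$ for some $0\le Q'\le Q_\beta$. By Chebyshev's inequality, $Q'$ has mass $\epsilon\le\tilde b^2/(\eta'\log k)^2=o(1)$.

The $\gamma_i$ are independent and at most $k^{-\eta'}$, and their sum has mean at most one. Thus
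$$\operatorname{Var}\Big(\sum_i\gamma_i\Big)\le\mathbb E\sum_i\gamma_i^2\le k^{-\eta'},\qquad \mathbb E\,v(\gamma)\le\rho+o(1).$$
Let $\gamma'$ attain $V_+(Q')$. By (7) and (11), $\mathbb E\,v(\gamma')\le\chi_b+o(1)(1+\chi_b)$. The cross terms in $\mathbb E\,v(\gamma+\gamma')$ satisfy
$$\mathbb E\sum_i\gamma_i\gamma_i'\le k^{-\eta'}\epsilon,\qquad \mathbb E\Big[\sum_i\gamma_i\sum_i\gamma_i'\Big]\le\epsilon+\Big\{\frac{k^{-\eta'}\,\mathbb E\,v(\gamma')}{\rho}\Big\}^{1/2}.$$
So $\gamma+\gamma'$ is non-negative, balances $Q_\beta$, and obeys the bound in (10). It depends on the unobserved $E_i$, but its conditional expectation given the covariates is a rule with the same properties, by Jensen's inequality. This proves (10) and hence (a). ∎

For any $\lambda$, the untruncated weights $t_i/k$ give $V_+(Q_\beta)\le\rho+e^{b^2/(1-\lambda)}/k$ in the same way. Since $V(Q_\beta)\ge\rho$, the price tends to one for fixed $\beta$.

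### A.7 Proof of Theorem 3

Testing the functions $1$ and $1_S$ gives $\operatorname{cap}(S)\le C\min\{1,kP(S)\}$. The reverse bound follows from $\operatorname{cap}(S)\ge1/V(P(\cdot\mid S))$ and Lemma 3.

If $P(S)=\bar\Phi(t)$, Lemma 4 gives $\operatorname{ess}(S)\ge\Pr(M>t)$. The half-space $\{\mathbf e\cdot x>t\}$ attains this bound up to the factor $1/\rho$. By Theorem 1,
$$\Pi^*\asymp\sup_t\frac{\min\{1,k\bar\Phi(t)\}}{\Pr(M>t)}.$$
For $t\le a$ the ratio is increasing. For $t\ge a$ it equals $1/\mathbb E[p(G_0)\mid G_0>t]$, which is decreasing. The supremum is therefore $1/\Pr(M>a)$.

Apply Lemma 5 at $x=a$, where $y(a)\asymp a$ and $(a-x_0)^2/\lambda=\xi a^2$. This gives
$$\Pi^*\asymp a\,e^{\xi a^2/2}\asymp a(k/a)^\xi\asymp k^\xi(\log k)^{(1-\xi)/2}.\qquad\blacksquare$$

### A.8 Cluster-level covariates

In the setting of Section 4.3, replace $X_i$ by $X_i-\Gamma(W)$. Let $r(W)$ be the ratio of the treated to the control density of $W$, and let $Q_w$ be the conditional target given $W=w$. Then
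$$V(Q)=\mathbb E[r(W)^2V(Q_W)],\qquad V_+(Q)=\mathbb E[r(W)^2V_+(Q_W)].$$
In each identity, "$\le$" follows from Lemma 1 by moving the supremum inside the expectation over $W$. The inequality "$\ge$" holds because a rule that balances $Q$ must balance $r(w)Q_w$ conditionally on almost every $w$.

Thus $\Pi(Q)$ is a weighted average of the conditional prices, and it equals their common value when $Q_w$ does not depend on $w$. Log odds of the form $\alpha(W)+\beta\cdot X$ give $Q_w=Q_\beta$ for all $w$. Both $\Pi^*$ and $\Pi^{\rm logit}$ are therefore unchanged. ∎
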